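# Greedy Procrustes Can Be Inconsistent: Exponential Error Growth on Grids and a Stable Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Procrustes (GP), the one-pass embedding algorithm of Goldberg and Ritov (2008), attaches each neighborhood by a rigid least-squares fit to the points already placed. We show that its errors can multiply rather than add, even when every fit uses well-spread points. We study surfaces sampled on a square grid, with 25-point neighborhoods, ties broken row by row, and a start in every third row. GP then sweeps the grid in layers. In the linearized algorithm, $m$ sweeps in one direction amplify errors by a factor of order $\sqrt m$, whereas regular changes of direction amplify them exponentially. For the exact algorithm, every smooth rolled sheet with a flat flap has noise-free, almost regular samples and orderings on which GP, started in the flap, is inconsistent. On every smooth isometrically embedded square scanned back and forth, small Gaussian rounding errors of relative size $\sigma$ force a Procrustes measure of at least $c\log^{-20}(1/\sigma)$, with high probability, once the sample is large. We also give a modification whose errors add.

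**Keywords:** Manifold learning · Procrustes analysis · Patch stitching · Consistency · Numerical stability

## 1 Introduction

A simple way to flatten a sampled manifold is to flatten one neighborhood and attach the others in turn. Each step is a small least-squares problem, and no point is visited again. This is the greedy Procrustes algorithm (GP) of Goldberg and Ritov (2008). Similar patch stitching is used in sensor network localization (Shang and Ruml 2004; Arias-Castro and Chau 2022).

Goldberg and Ritov regard GP as a fast method that preserves local structure at the price of incremental errors. The size of these errors determines whether the method can be trusted on large samples. On a smooth surface, a single step with neighborhood radius $r$ has relative error $O(r^2)$, and about $1/r$ steps cross the surface. This suggests that the total error vanishes as the sample grows.

The available theory does not decide the question. Sibson (1979) and Arias-Castro et al. (2020) bound the perturbation of a single Procrustes fit. Arias-Castro and Vishwanath (2023) prove that sequential lateration is stable, with constants that depend on the configuration. Kohli et al. (2023) study the simultaneous alignment of all patches. We know of no result that describes the error of GP as the sample size increases.

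In this work we show that the error need not vanish. On a square grid, GP advances by sweeping a corner along the boundary of the embedded set. Sweeps to the right are stable up to a polynomial factor, and so are sweeps to the left. When the two are mixed, the error obeys an elliptic system of Cauchy–Riemann type, and GP marches this system away from its initial data. Such a computation is ill-posed in the sense of Hadamard (1923). That switching between stable systems may cause instability is familiar in control theory (Liberzon and Morse 1999). Here we identify the effect in Procrustes stitching and carry it over to the exact nonlinear algorithm, where it can produce an error of order one from noise-free data.

Section 2 defines the algorithm and the samples. Section 3 states the results on GP, and Section 4 presents a stable modification. Section 5 discusses their scope. The proofs are collected in the Appendix.

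## 2 Problem setting and definitions

Let $\phi:[0,1]^2\to\mathbb R^q$ be a smooth isometric embedding, and let $x_i=\phi(z_i)$, $i=1,\dots,n$. A prime denotes transposition. The *Procrustes statistic* of two configurations is
$$G(X,Y)=\inf_{A'A=I,\;b}\sum_i\|x_i-Ay_i-b\|^2 .$$
If $W=\sum_i(x_i-\bar x)(y_i-\bar y)'$ has full column rank, the minimizing *Procrustes matrix* is $A=W(W'W)^{-1/2}$. Otherwise we select a minimizer by any fixed measurable rule.

Let $X_i$ be the neighborhood of $x_i$, including $x_i$ itself, and let $Y_i$ be its embedding. With $H$ the centering matrix, the normalized Procrustes measure is
$$R_N(X,Y)=\frac1n\sum_iG(X_i,Y_i)/\|HX_i\|_F^2 .$$

GP embeds the neighborhood of a starting point by PCA. It then repeatedly chooses the unembedded point with the most embedded neighbors. It computes $\bar x,\bar y$ and $A$ from those neighbors, and places the rest of the neighborhood by
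$$y=\bar y+A'(x-\bar x).\tag{1}$$
We break ties in favor of the point listed first in the sample.

Our samples are indexed by the *grid* $\{-2,\dots,3M+2\}^2$. The index $p=(p_1,p_2)$ corresponds to $z=h(p_1+2,p_2+2)$, where $h=1/(3M+4)$. Thus $n=(3M+5)^2$. Neighborhoods are Euclidean balls of radius $2.9h$. For large $M$ they are the $5\times5$ squares centered at the grid points, truncated at the boundary. The true coordinates satisfy $R_N(X,Z)=O(h^2)$ (Goldberg and Ritov 2008, Corollary 1).

The points $(3l,3j)$, $0\le l,j\le M$, are called *hubs*. Rows $3j,3j+1,3j+2$ form *layer* $j$. A *row order* lists the rows from bottom to top, in such a way that the first listed point of row $3j$ with $0\le p_1\le3M$ is a hub. A *row scan* is a row order in which every row is listed from left to right or from right to left. A starting point is *admissible* if it has the form $(p_1,3j_0)$ with $0\le p_1\le 3M$. Asymptotically, one third of all points are admissible.

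**Lemma 1.** *In a row order, and from an admissible start $(p_1,3j_0)$, GP first embeds exactly the rows up to $3j_0+2$. It then embeds the layers $j>j_0$ one at a time. Each layer begins at its first listed hub and proceeds from hub to hub away from it. Every fit uses a set that contains a $2\times5$ subgrid.*

See Appendix A.1 for proof.

A step of a *right sweep* therefore fits the 16 points
$$S=\{-2,\dots,2\}^2\setminus\{0,1,2\}^2$$
and places the *block* $\{0,1,2\}^2$, in coordinates centered at the hub. A *left sweep* is its mirror image. We write $s_j=+1$ or $s_j=-1$ for the direction of layer $j$.

## 3 Propagation of errors

This section addresses two questions.

1. By how much does GP amplify a small error?
2. Does the amplification survive in the exact algorithm, with its nonlinear fits and its boundaries?

For the first question, take a flat input, measure lengths in units of $h$, and let $v(p)=y(p)-p$. Let $J$ denote rotation by a right angle. To first order, a step fits an infinitesimal rigid motion $a+\omega Jp$ to $v$ on $S$ by least squares, and evaluates it on the new block. On infinitely long layers this defines bounded operators $T_+$ and $T_-$ on $\ell^2$, which map the error in one layer to the error in the next.

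**Theorem 1.**

*(a) There are constants $c,C>0$ such that $c\sqrt m\le\|T_\pm^m\|\le C\sqrt m$ for all $m\ge1$.*

*(b) For every $L$ there is $c>0$ such that, if the sequence $s_1,s_2,\dots$ has no constant run longer than $L$, then*
$$\|T_{s_m}\cdots T_{s_1}\|\ge c\,e^{cm}\qquad\text{for all }m\ge1.$$

See Appendix A.3 for proof.

The proof shows that slowly varying errors obey, to leading order,
$$\partial_2v_1=-2\bar s\,\partial_1v_1-\partial_1v_2,\qquad \partial_2v_2=\beta\,\partial_1v_1,\qquad \beta-\bar s^2\ge\tfrac9{11}(1-\bar s^2).$$
Here $\bar s$ is the average direction, and $\beta$ depends on the autocorrelations of the directions. For a constant direction, $\beta=1$ and the system has a double real characteristic. Once both directions have positive frequency, the system is elliptic. For alternating directions, $\bar s=0$ and $\beta=5/6$, and these are the Cauchy–Riemann equations after a rescaling. In this sense GP computes the analytic continuation of its own error.

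We turn to the second question. Linear instability does not by itself imply a wrong embedding, since a short wave might saturate without moving any point very far. The main result shows that a macroscopic error does occur.

**Theorem 2.** *Let $\gamma:[0,1]\to\mathbb R^2$ be a smooth, injective, unit-speed curve. Suppose that the largest initial interval on which $\gamma$ is straight is $[0,z_*]$, with $0<z_*<1$. Let $\phi(z)=(z_1,\gamma(z_2))$.*

*There is $c>0$ with the following property. For every large $M$, one can move some points of one grid row a distance $h^4$ along that row, and choose a row order, so that the output $Y$ of GP on the resulting sample $X=\phi(Z)$ satisfies*
$$R_N(X,Y)\ge c\qquad\text{and}\qquad \inf_{B\in\mathbb R^{2\times2},\,b}\ \frac1n\sum_i\|z_i-By_i-b\|^2\ge c .$$
*This holds for every admissible start whose neighborhood lies in the flat part $z_2\le z_*$.*

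See Appendix A.4 for proof.

The data in Theorem 2 are noise-free, and the arithmetic is exact. With a uniformly random start, as in the original algorithm, the failure has probability at least $z_*/3-o(1)$. No affine correction of the output removes it.

The order in Theorem 2 is designed to keep a growing wave at a controlled amplitude. The next result needs no such design. It applies to every surface and, in particular, to the ordinary back-and-forth scan. We model rounding by adding an independent $N(0,\sigma^2h^2I)$ error to each output point at the time it is computed.

**Theorem 3.** *Fix a smooth isometric embedding $\phi$ and a nonconstant periodic sequence $(s_j)$. There are $c,\sigma_0,M_0>0$ such that the following holds for $M\ge M_0$ and $\exp(-n^{1/20})\le\sigma\le\sigma_0$. Run GP with rounding on the regular grid, in a row scan with directions $(s_j)$, from an admissible start in the lower half of the grid. Then, with probability at least $1-\sigma$,*
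$$R_N(X,Y)\ge c\,\log^{-20}(1/\sigma).$$

See Appendix A.5 for proof. We have not optimized the exponents.

Thus, in any fixed precision, $R_N$ stays bounded away from zero with high probability. With $O(\log n)$ digits it decays at best as a power of $\log n$, while the true coordinates achieve $O(1/n)$.

## 4 A stable algorithm

GP estimates one rotation from points that were placed by several different rigid motions. Discrepancies between their positions are then read as rotation, and the rotation creates new discrepancies. The following algorithm, which we call *chained Procrustes*, removes this feedback. It works in any output dimension $d$.

1. **Initialization.** Embed the first neighborhood by PCA. Store the affine projection $f_0:\mathbb R^q\to\mathbb R^d$, and give this step depth zero.
2. **Choice of a parent.** Choose an unembedded point $x_j$ that has an embedded neighbor. Among the steps that embedded its neighbors, take one of least depth, and let $f$ be its stored map. The new step has depth one greater.
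3. **Embedding.** Compute the Procrustes fit between the whole of $X_j$ and $f(X_j)$. Store the resulting map (1), and use it to place the unembedded points of $X_j$.
4. **Stopping condition.** Repeat steps 2 and 3 until all points are embedded.

Passing frames along a tree is a known idea; see Singer and Wu (2012), Budninskiy et al. (2019) and Kohli et al. (2021). We include the following elementary bound to show that the failures above are not inherent in one-pass embedding.

**Theorem 4.** *Let $\phi$ be a smooth isometric embedding of a neighborhood of a compact set $\mathcal D\subset\mathbb R^d$, and let $z_i\in\mathcal D$. Suppose that all neighborhoods have radius at most $r$, and that the sample covariance of each $Z_i=\phi^{-1}(X_i)$ is at least $\alpha r^2I$. Let $D$ be the largest depth. If $r$ is small enough in terms of $\phi,\mathcal D,\alpha$, there is an isometry $g$ of $\mathbb R^d$ such that the output of chained Procrustes satisfies*
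$$\max_i\|y_i-g(z_i)\|\le C(\phi,\mathcal D,\alpha)\,(D+1)\,r^2 .$$

See Appendix A.6 for proof.

In the orders of Lemma 1, we have $D=O(M)$. On the samples of Theorem 2, with the same greedy choices, the error is therefore $O(h)$. For general samples, one may always choose a point whose parent has least depth. Then $D$ is at most the diameter of the neighborhood graph.

## 5 Discussion

Two limitations should be noted.

First, Theorems 1–3 concern two-dimensional grids with 25-point neighborhoods, where the greedy order can be determined exactly. We have not proved that GP fails on independent random samples, or under random tie-breaking. Theorem 1 suggests that an irregular order will not help, since changes of direction are what cause the growth, but this remains open.

Second, the results concern the output of GP itself. Goldberg and Ritov follow GP with an iterative refinement in their experiments. Theorem 2 shows that such a refinement may have to correct an error of order one, and not merely a small local distortion.

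## Appendix A. Proofs

Except in A.6, lengths are measured in units of $h$. We write $e=(1,1)$.

### A.1 Proof of Lemma 1

Call the number of embedded neighbors of an unembedded point its *count*. Suppose that the embedded set is a rectangle with at least five points on each side. The largest count is 10. It is attained exactly at the points adjacent to a side and at least two steps from its ends.

Choosing such a point starts a strip along that side. Its thickness is $w=3$, or less at the boundary of the grid. If at least three positions remain beyond an end of the strip, the point in the corner between that end and the side has count $10+2w$. All other points have smaller counts. Choosing the corner point lengthens the strip by three. Hence, if the numbers of remaining positions at both ends are multiples of three, the strip is completed and the embedded set is again a rectangle.

Lower rows are listed first, so the initial square is extended downward until it reaches row $-2$. It is then extended sideways by strips that start in row 0. These end exactly, because the rectangle has height $3j_0+5$. Once the rectangle has full width, only its top is free. Each further strip starts at a hub, and ends exactly because the width is $3M+5$. ∎

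### A.2 The equations of a sweep

We first find the spectrum of a right sweep. Let $B$ be the linear map by which the error on one block enters the next block of the same layer. Let $T_\pm(\theta)$ be the action of a sweep on errors that are multiplied by $e^{i\theta}$ under a shift by three columns. Its range consists of fields that equal $e^{i\theta l}(a+\omega Jp)$ on block $l$, where $(a,\omega)\in\mathbb C^2\times\mathbb C$.

**Lemma 2.** *The spectral radius of $B$ is less than one, and so is that of $T_+(\theta)$ for $0<|\theta|\le\pi$. Near $\theta=0$, the nonzero eigenvalues of $T_+(\theta)$ are*
$$\lambda_1=e^{-i\theta-\frac35\theta^2+O(\theta^3)},\qquad \lambda_2=e^{-i\theta-\frac45\theta^2+O(\theta^3)},\qquad \lambda_3=\tfrac1{11}+O(\theta).$$
*The first has an analytic eigenvector $b_1(\theta)$ with $\omega=0$ and $a=(1,-1)+O(\theta)$.*

*Proof.* Let the blocks to the left, below, and below to the left carry $\zeta$, $\tilde\zeta$ and $\zeta\tilde\zeta$ times the parameters $(a,\omega)$ of the new block. An eigenvalue $\lambda$ corresponds to $\zeta=e^{-i\theta}$ and $\tilde\zeta=1/\lambda$.

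The residual vanishes on the new block. We may therefore sum the normal equations over the whole $5\times5$ square, where the sums factor. Give $t\in\{-2,\dots,2\}$ the weight $\zeta$ if $t<0$, and the weight 1 otherwise. Let $o(t)\in\{0,1,2\}$ be its residue modulo 3. The weighted sums of $1,\ o(t),\ t,\ t\,o(t)$ are
$$F_0=3+2\zeta,\quad F_1=3+3\zeta,\quad F_2=3-3\zeta,\quad F_3=5-4\zeta .$$
A tilde denotes evaluation at $\tilde\zeta$. With $F=F_0\tilde F_0-25$, the normal equations are
$$\begin{pmatrix}F&0&-F_0\tilde F_1\\0&F&F_1\tilde F_0\\-F_0\tilde F_2&F_2\tilde F_0&F_3\tilde F_0+F_0\tilde F_3-100\end{pmatrix}\begin{pmatrix}a_1\\a_2\\\omega\end{pmatrix}=0 .$$

Put $u=\frac25(1-\zeta)$ and $\tilde u=\frac25(1-\tilde\zeta)$. Using $F_0F_3-F_1F_2=5+(1-\zeta)^2$ and $F_3+2F_0=11$, the determinant is $125F\Psi$, where
$$F=25(u\tilde u-u-\tilde u),$$
$$\Psi=u(9+u)+\tilde u(9+\tilde u)+\tfrac54\left[u^2(1-\tilde u)^2+\tilde u^2(1-u)^2\right].$$

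For $|\zeta|\le1$ we have $|u|^2\le\frac45\operatorname{Re}u$ and $|1-u|\le1$, with equality in the latter only at $\zeta=1$. On the closed bidisc, therefore,
$$\operatorname{Re}\Psi\ge\tfrac{36}5\operatorname{Re}(u+\tilde u),$$
and both factors vanish only at $\zeta=\tilde\zeta=1$. Taking $\tilde\zeta=0$ proves the claim on $B$. In particular, $T_\pm$ are well defined and analytic in $\theta$. Taking $|\zeta|=1$ proves the claim on $T_+(\theta)$.

Near $(1,1)$, the equations $F=0$ and $\Psi=0$ give $u+\tilde u=-u^2+O(u^3)$ and $u+\tilde u=-\frac12u^2+O(u^3)$, respectively. These yield $\lambda_1$ and $\lambda_2$. At $\zeta=1$, the other root of $\Psi$ is $\tilde\zeta=11$. Finally, when $F=0$, a solution is $\omega=0$ and $a=(1,\,F_0\tilde F_2/(F_2\tilde F_0))$. This is analytic in $\theta$ and tends to $(1,-1)$. ∎

Next we derive two identities for the nonlinear step on a flat input. We identify the plane with the complex numbers, with imaginary unit $J$ and conjugate $p^*$. The symbol $i$ is reserved for Fourier analysis.

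Let block $l$ be placed by $p\mapsto Y_l+U_lp$, where $U_l=e^{J\omega_l}$ and $p$ is measured from its hub. The residuals $\varepsilon(p)=y(p)-Y_l-U_lp$ on the fitted points satisfy
$$\sum\varepsilon(p)=0,\qquad\sum p^*\varepsilon(p)=\rho_lU_l\quad\text{with }\rho_l\text{ real}.$$

**Lemma 3.** *Consider a layer with direction $s$ and the layer below it, whose quantities carry a tilde. Suppose that in both layers $U_l$ and $Y_l-3l(1+\tau)$ are periodic in $l$. Let $\langle\cdot\rangle$ denote the average over a period, and put $\mu=\langle U\rangle-1$ and $\Delta=\langle Y-\tilde Y\rangle-3J$. Then*
$$10\Delta=(18s+15J)\mu+(12\tilde s+15J)\tilde\mu-(18s+12\tilde s)\tau,\tag{2}$$
$$\tfrac29\langle\rho U\rangle=10(1+sJ)\tau+\tilde\mu-(11+10sJ)\mu .\tag{3}$$

*Proof.* By reflection we may assume $s=1$. On the six fitted points in the current layer, the average residual is $3(\mu-\tau)$, and $\sum p^*=-9-6J$.

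On the ten points below, the average residual is
$$-\Delta+3J\tilde\mu+(\tilde\mu-\mu)p+3\chi(p)(\tau-\tilde\mu).$$
Here $\chi=-\tilde s$ in columns $-\tilde s$ and $-2\tilde s$, and $\chi=0$ elsewhere. Over these ten points,
$$\sum p=-15J,\qquad\sum|p|^2=45,\qquad\sum\chi=-4\tilde s,\qquad\sum\chi p^*=6-6\tilde sJ .$$
The first normal equation gives (2). Substituting (2) into the second gives (3). ∎

The same calculation applies to the linearized step, with $\mu=J\omega$ and with $\rho U$ replaced by $\rho$.

Now consider a wave of frequency $\theta$ with $|\tilde\omega|\le C_0|\theta||\tilde a|$, where $C_0\ge1$ is fixed, and put $\tau=i\theta\tilde a/3\in\mathbb C^2$. Its normal equations differ from those of a uniform tilt $\tau$ by
$$O\big(\theta^2|\tilde a|+|\theta|(|a-\tilde a|+|\omega|+|\tilde\omega|)\big).$$
Taking components in (2) and (3), we obtain, up to errors $O(\theta^2|\tilde a|)$,
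$$\begin{aligned}11\omega&=\tilde\omega+10(s\tau_1+\tau_2),\\ \rho&=45(\tau_1-s\tau_2+s\omega),\\ 10(a-\tilde a)&=(-15,18s)\,\omega+(-15,12\tilde s)\,\tilde\omega-(18s+12\tilde s)\tau .\end{aligned}\tag{4}$$
For small $\theta$, the bound $|\omega|\le C_0|\theta||a|$ passes from each layer to the next.

### A.3 Proof of Theorem 1

The norm of a product of sweeps is the supremum over $\theta$ of the norm of the corresponding product of matrices.

Consider a window of $m$ layers, with $m|\theta|$ small, and let $\tau$ have its value at the start of the window. Summing the last equation of (4), the total change of $a$ is
$$3\sum_j\big[(-1,s_j)\,\omega_j-s_j\tau\big],\tag{5}$$
up to end terms of size $O(|\theta||a|)$ and an error $O(m^2\theta^2|a|)$.

By the first equation of (4), apart from a geometrically decaying transient and an error $O(m\theta^2|a|)$,
$$\omega_j=\hat s_j\tau_1+\tau_2,\qquad\hat s_j=\tfrac{10}{11}\sum_{t\ge0}11^{-t}s_{j-t},$$
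where the sum is restricted to the window. Let $\bar s$ and $\beta$ be the window averages of $s_j$ and $s_j\hat s_j$. The window then acts by
$$a\mapsto a+i\theta m\begin{pmatrix}-2\bar s&-1\\\beta&0\end{pmatrix}a+O(|\theta|+m^2\theta^2)|a| .\tag{6}$$
Apply the Cauchy–Schwarz inequality to the terms with $t\ge1$, after subtracting $\bar s$ from the directions. This gives
$$\beta-\bar s^2\ge\tfrac{10}{11}\left(1-\tfrac1{10}\right)(1-\bar s^2)-O(1/m).$$

*Part (b).* We use an increasing indefinite quadratic form, in the manner of Wojtkowski (1985). Let $Q(a)=\operatorname{Im}(\bar a_1a_2)$, where the bar on $a_1$ denotes conjugation, and let $\theta>0$. By (6), a window changes $Q$ by
$$\theta m\left(\beta|a_1|^2+2\bar s\operatorname{Re}(\bar a_1a_2)+|a_2|^2\right)+O(\theta+m^2\theta^2)|a|^2 .$$
If the runs are bounded by $L$ and $m$ is large, $|\bar s|$ is bounded away from one. The form in parentheses is then uniformly positive definite.

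Fix such an $m$, and then a small $\theta$. Every window increases $Q$ by at least $c|a|^2\ge2c|Q|$. Starting from $a=(1,0)$ and $\omega=0$, the form is positive after one window and grows geometrically thereafter. Within a window, $|a|$ changes by a bounded factor. This proves (b).

*Part (a).* Fix a small $\theta_0$. For $|\theta|\le\theta_0$, call the invariant subspace of $\lambda_1,\lambda_2$ *slow*, and the complementary invariant subspace *fast*. For $|\theta|>\theta_0$, call the whole space fast. By Lemma 2, $T_+^m$ decays exponentially on the fast spaces, uniformly in $\theta$.

At $\theta=0$ the slow space consists of the translations. Complete $b_1(\theta)$ to an analytic basis by a vector $b_2(\theta)$, where $b_2(0)$ is translation by $e$. For constant direction $+1$, the matrix in (6) tends to $\left(\begin{smallmatrix}-2&-1\\1&0\end{smallmatrix}\right)$ as $m\to\infty$. This matrix maps $e$ to $-e-2(1,-1)$. Comparing derivatives at $\theta=0$, we find
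$$T_+b_1=\lambda_1b_1,\qquad T_+b_2=\lambda_2b_2+\big(-2i\theta+O(\theta^2)\big)b_1 .\tag{7}$$
The off-diagonal entry of the $m$-th power is at most $Cm|\theta|e^{-m\theta^2/2}\le C\sqrt m$. At $\theta=m^{-1/2}$ it is of order $\sqrt m$. The diagonal entries are bounded. The result for $T_-$ follows by reflection. ∎

### A.4 Proof of Theorem 2

We first work on infinitely long layers, with errors that have period $P$ blocks. Curvature creates a tiny wave. Occasional left sweeps amplify it and then hold it at a fixed amplitude $\delta$, and the wave causes a steady drift. Finally, we show that GP on the finite grid follows this periodic solution. We choose $P$ large, then $\delta$ small, then $M$ large.

Let $j_*$ be the last layer that lies wholly in the flat part. By Lemma 1, GP is exact up to this layer. After an isometry of the output, $v=0$ there.

Fix a height $z_\circ\in(z_*,1)$ at which the curvature $\kappa$ of $\gamma$ is nonzero. We take it within $1/(10K)$ of $z_*$, where $K$ is the absolute constant of Step 5. Put $j_\circ=\lfloor z_\circ M\rfloor$. We move the points $(3l,3j_\circ-1)$ with $P\mid l$ horizontally by $\eta=h^3$ grid units.

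A step is a smooth function of its data near the exact flat configuration. Lemma 2 and the implicit function theorem therefore define the nonlinear sweeps on periodic errors that are small modulo translations. Call an error *uniform* if it has period one block. Write $v=v^0+v^\perp$ for its uniform part and the remainder.

Away from the moved row, the input is invariant under horizontal shifts, and is locally within $O(h)$ of a rigid copy of the grid. Sweeps thus preserve uniformity, and act by
$$\begin{aligned}v^\perp&\mapsto T_\pm v^\perp+O_P\big((h+|v|)\,|v^\perp|\big),\\ v^0&\mapsto T_\pm(0)v^0+O_P(h+|v|^2).\end{aligned}\tag{8}$$
Here $|v|$ is a norm modulo translations.

**Step 1: a cycle of sweeps.** For $0<|\theta|\le\theta_0$, write the slow part of a wave as $\xi_1b_1+i\theta\xi_2b_2$. In these coordinates,
$$T_+=\begin{pmatrix}\lambda_1&2\theta^2+O(\theta^3)\\0&\lambda_2\end{pmatrix},\qquad T_-=\begin{pmatrix}1&0\\20/11&1\end{pmatrix}+O(\theta),\tag{9}$$
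where the second matrix is the slow-to-slow part of $T_-$.

The first formula is (7). For the second, $T_-(0)$ fixes translations, so only the lower left entry needs to be computed. Apply one left sweep to $b_1$, followed by a large fixed number of right sweeps, and work to first order in $\theta$. We have $3\tau=i\theta(1,-1)$. By (4), the left layer has $3\omega=-\frac{20}{11}i\theta$. Its rotation contributes $\frac{20}{11}i\theta\,e$ to (5). All other terms, including the end terms, are multiples of $(1,-1)$ or tend to zero with the number of right sweeps. This proves (9).

Let $\theta_1=2\pi/P$. An *$x$-cycle*, for $x\in\{3,5\}$, is one left sweep followed by $m=\lceil x/\theta_1^2\rceil$ right sweeps. Fix $\theta=k\theta_1$ and let $P\to\infty$. Up to a scalar of modulus one, the slow-to-slow part of the cycle converges to $\mathcal W(k^2x)$, where
$$\mathcal W(x)=\begin{pmatrix}e^{-3x/5}&10(e^{-3x/5}-e^{-4x/5})\\0&e^{-4x/5}\end{pmatrix}\begin{pmatrix}1&0\\20/11&1\end{pmatrix}.$$
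The convergence is uniform over $0<|k\theta_1|\le\theta_0$, since (9) also bounds the norm of this part by $Ce^{-m\theta^2/2}$.

Define the *amplitude* of $v^\perp$ as $\mathcal A=|\xi_1(\theta_1)|$. Consider the cone of real errors for which

- $|\xi_2(\theta_1)|\le\mathcal A/5$;
- all slow coordinates at frequencies other than $\pm\theta_1$ have modulus at most $\mathcal A$;
- all fast components have norm at most $\mathcal A/P^2$.

Direct substitution gives the following bounds when $|\xi_2|\le|\xi_1|/5$.

| Matrix | Factor multiplying $\lvert\xi_1\rvert$ | New ratio $\lvert\xi_2/\xi_1\rvert$ |
|---|---|---|
| $\mathcal W(3)$ | between 1.36 and 1.68 | at most 0.14 |
| $\mathcal W(5)$ | between 0.55 and 0.69 | at most 0.07 |

For $x\ge12$, the row sums of $\mathcal W(x)$ are below $0.03$. Fast components change the slow coordinates by $O(\mathcal A/P)$ during the left sweep, and are exponentially small in $m$ at the end of the cycle. Hence, for large $P$, both cycles map the cone strictly into itself.

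Modulo translations, a cycle also contracts uniform errors by a factor $O(11^{-m})$. By (8), as long as $\mathcal A\le2\delta$, we keep $|v^0|=O_P(\delta^2+h)$, and the nonlinear cycles preserve the cone. They multiply the amplitude by a factor in $[1.3,1.7]$ when $x=3$, and in $[0.5,0.7]$ when $x=5$.

**Step 2: curvature creates a wave.** Use right sweeps up to and including layer $j_\circ$. In a frame at a hub, the unmoved input is
$$x(p)=\left(p_1,\ \ p_2-\tfrac16\kappa^2h^2p_2^3+O(h^3),\ \ \tfrac12\kappa hp_2^2+O(h^2)\right).$$
A step is even in the third coordinates. The uniform solution therefore satisfies a contracting recursion, modulo translations, with forcing equal to $\kappa^2h^2$ times a fixed vector, plus $O(h^3)$. Consequently, near layer $j_\circ$, it equals $\kappa^2h^2v_*+o(h^2)$ modulo translations, for a fixed $v_*$.

Let $A$ and $\tilde A$ be the Procrustes matrices of this solution in layers $j_\circ$ and $j_\circ-1$. The vector $A'e_1$, with $e_1=(1,0,0)$, is the difference between horizontally adjacent outputs in a block. Hence $(\tilde A-A)'e_1=o(h^2)$.

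A moved point belongs to the neighborhoods of only two hubs. In the lower one it is a new point, and its output moves by $\eta\tilde A'e_1$. In the upper one it is the fitted point $p_0=(0,-1)$. Holding the other data fixed, it changes the new block by
$$f(p)=(dA)'(x(p)-\bar x)+\tfrac{\eta}{16}(\tilde A-A)'e_1+O(\eta^2),$$
where $dA$ is the first variation of $A$. This first variation of the output vanishes for exact flat data, and is even in the third coordinates. Thus $f=\eta h^2(f_*+o(1))$, where $f_*$ does not depend on $P$.

For $p$ in the block, let $n_p$ be the number of points of $S$ congruent to $p$ modulo 3. Then
$$\sum n_p=16,\qquad\sum n_p\,p-\sum_Sp=30e,\qquad\sum n_p\,p_2^2=\sum_Sp_2^2=35 .$$
We claim that
$$\sum n_p\,e\cdot f_*(p)\ne0 .\tag{10}$$

The centroid of $S$ is $\bar p=-\frac9{16}e$. Its scatter matrix $\Sigma$ has eigenvalues $127/8$ and $44$, with eigenvectors $e$ and $(1,-1)$. The slope $g$ of the regression of $p_2^2$ on $p$ over $S$ satisfies
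$$g_1+g_2=-\tfrac{21}{127},\qquad g_1-g_2=\tfrac3{11}.$$
In particular, $g_1>0>g_2$.

Put $t=\kappa h/2$. The unit normal to the range of $A$ is $\nu=(-tg,1)+O(h^2)$. Differentiating $A=W(W'W)^{-1/2}$ gives
$$dA=A\Omega+\nu\nu'\,dW\,(W'W)^{-1/2},$$
where $\Omega$ is skew. Since $\Omega$ vanishes for exact flat data, $\Omega=o(\eta)$. Also $(W'W)^{1/2}=\Sigma+O(h^2)$.

Let $V=\sum n_p(x(p)-\bar x)$. Then $A'V=30e+O(h^2)$, and $e'\Omega e=0$. It follows that
$$\sum n_p\,e\cdot f(p)=\tfrac8{127}\,(\nu\cdot V)\,(\nu'\,dW\,e)+o(\eta h^2).$$
The two factors are
$$\nu\cdot V=-30t\,(g_1+g_2)+O(h^2)=\tfrac{630}{127}\,t+O(h^2)$$
and
$$\begin{aligned}\nu'\,dW\,e&=\eta\left[(\nu\cdot e_1)\,e\cdot(p_0-\bar p)+\nu\cdot(x(p_0)-\bar x)+O(h^2)\right]\\&=\tfrac{\eta t}{16}\left(-19-11g_1+7g_2\right)+O(\eta h^2).\end{aligned}$$
Both leading terms are nonzero, which proves (10).

For a uniform error $v$, let $\ell(v)$ be the sum of $e\cdot v$ over the ten points of its layer that the next hub uses. Suppose that a source $f$ is added to every block of a linearized right sweep. The first normal equation shows that $\ell$ changes by
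$$30\,\omega\,e\cdot Je+\sum n_p\,e\cdot f(p)=\sum n_p\,e\cdot f(p).$$
In particular, $\ell$ is invariant under $T_+(0)$. It vanishes on $b_1(0)$ and on the fast space, so it is a nonzero multiple of the coefficient of $b_2(0)$.

The Fourier coefficient of the error in layer $j_\circ$ at $\theta\neq0$ is
$$\eta h^2P^{-1}\left[(I-e^{-i\theta}B)^{-1}f_*+o(1)\right].$$
By (10) and continuity at $\theta=0$, for large $P$ its coordinates at $\theta_1$ satisfy $|\xi_2|\asymp\eta h^2$ and $\xi_1=O(\eta h^2/P)$. By (9), its component along the eigenvector $b_1$ has modulus $|\xi_1+(10+o(1))\xi_2|\asymp\eta h^2$.

For large $P$, the eigenvalues $\lambda_1(\pm\theta_1)$ strictly dominate all others at the nonzero frequencies $k\theta_1$. After a number of further right sweeps that depends only on $P$, the error therefore lies in the cone, with amplitude of order $h^5$.

**Step 3: choice of the directions.** From now on, use a 3-cycle when $\mathcal A<\delta$, and a 5-cycle otherwise. After $O(\log M)$ cycles the amplitude enters $[\delta/2,2\delta]$. By Step 1, it remains there.

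**Step 4: the wave causes a drift.** Each step differs by $O(h)$ from a step on flat input. We may therefore apply Lemma 3, with $\tau=0$ and with errors $O(h)$. The imaginary part of (3) reads
$$11\operatorname{Im}\mu=\operatorname{Im}\tilde\mu-10s\,\langle\cos\omega-1\rangle-\tfrac29\langle\rho\sin\omega\rangle+O(h).\tag{11}$$

Consider a left sweep that follows a cycle with amplitude in $[\delta/2,2\delta]$. Over these layers, $\omega$ and $\rho$ agree with their linearized values up to $O_P(\delta^2+h)$. In the following estimates we suppress the resulting errors. They are negligible by the order in which the constants are chosen.

In the second half of the preceding cycle, the slow coordinates at $k\theta_1$ are $O(\delta e^{-k^2/2})$, and the fast components are exponentially small in $m$. The rotation of $b_1$ is zero, and that of $b_2$ is $O(\theta)$. Hence $\omega=O(\delta P^{-2})$ and $\rho=O(\delta P^{-1})$ in these layers. In all earlier layers, both are $O(P\delta)$. Iterating (11), we find that just before the left sweep
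$$\operatorname{Im}\tilde\mu=O(\delta^2P^{-3}).$$

In the left sweep, (4) shows that the Fourier coefficient of $\omega$ at $\theta$ is $-\frac{20}{33}i\theta\xi_1+O(\theta^2|\xi|)$. It also shows that $\rho=-45\omega+O(\delta P^{-2})$. Therefore $\langle\omega^2\rangle\asymp\delta^2P^{-2}$, and (11) gives
$$\operatorname{Im}\mu=\tfrac5{11}\langle\omega^2\rangle+O(\delta^2P^{-3})\ge c\,\delta^2P^{-2}.\tag{12}$$

Now sum (2) over the layers. The mean error is $3\sum_j(s_j+J)\mu_j+O(1)$. The inner product of $e$ with $(s+J)\mu$ is $2\operatorname{Re}\mu\le0$ for a right sweep, and $-2\operatorname{Im}\mu$ for a left sweep. By (12), every cycle after the first $O(\log M)$ contributes at most a fixed negative amount. Thus, for some $c_1>0$ independent of $M$,
$$e\cdot v(p)\le-c_1(j-j_\circ)+O(\log M)\qquad\text{for }p\text{ in layer }j\ge j_\circ .\tag{13}$$

**Step 5: the finite grid.** For $j_*\le j\le\min\{M,\,j_*+M/(4K)\}$, consider the window of hubs
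$$K(j-j_*)\le l\le M-K(j-j_*).$$
For $j>j_*$, list first the left end of this window if $s_j=1$, and its right end if $s_j=-1$. In the other layers list any hub first. This defines the row order. By Lemma 1, GP crosses each window in the prescribed direction, using no point outside the neighborhoods of its hubs.

Let $w$ be the difference between the output of GP and the periodic solution. On the columns covered by window $j$, let $d_j(p)$ be the distance to the nearer end. We claim that
$$|w(p)|\le\epsilon_1e^{-\alpha d_j(p)}\tag{14}$$
in layer $j$, for suitable absolute constants $\epsilon_1,\alpha>0$.

By Lemma 2, we can choose a norm on blocks and constants with $\|B\|<\vartheta<e^{-3\alpha}$, and likewise for left sweeps. For small $\epsilon_1$, as long as both solutions are within $2\epsilon_1$ of exact data modulo translation,
$$\|w_{\rm new}\|\le\vartheta\,\|w_{\rm previous}\|+C\max_{\rm below}|w| .$$

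The bound (14) holds in layer $j_*$. Suppose that it holds in layer $j-1$. Since $d_{j-1}=d_j+3K$, the last term above is at most $C\epsilon_1e^{-3K\alpha}e^{-\alpha d_j}$.

At the first hub of layer $j$, both solutions are close to the same translate of the grid. Their difference there is at most $C\epsilon_1e^{-3K\alpha}+O_P(\delta+h)$. Summing the geometric series along the sweep gives
$$|w(p)|\le\left(C\epsilon_1e^{-3K\alpha}+O_P(\delta+h)\right)e^{-\alpha d_j(p)} .$$
For a large absolute constant $K$ and small $\delta$, this proves (14). It also keeps each successive step within the range where the recursion is valid.

The windows above $j_\circ$ contain a fixed fraction of the sample. By (13) and (14), on a fixed fraction of the sample the error is between two positive constants, in the original units. On the flat part the error is zero, so an affine map with vanishing mean squared error would have to tend to the identity. This proves the second inequality of the theorem.

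For the first inequality, consider the left sweeps, which form a fixed fraction of these layers. Their blocks are rotated relative to the blocks below, by angles whose mean square is a positive constant. In the middle of each window $w=o(1)$, so the same holds for the output of GP. Segments that are parallel in the input, up to $O(h)$, are thus mapped to segments at an angle bounded away from zero. This occurs in a fixed fraction of the neighborhoods, and so $R_N\ge c$. ∎

### A.5 Proof of Theorem 3

We show that GP is unlikely to be nearly rigid on any box of logarithmic size.

**Step 1: a localized error grows.** Let $T$ be the product of the sweeps over one period. Let $\Lambda$ be the maximum over $\theta$ of the spectral radius of $T(\theta)$. By Theorem 1(b), $\Lambda>1$. The range of $T(\theta)$ lies in a fixed three-dimensional space, so triangularization gives
$$\|T^t\|\le C(1+t)^2\Lambda^t .\tag{15}$$

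The spectral radius of a $3\times3$ matrix is Hölder continuous with exponent $1/3$ on bounded sets. Hence that of $T(\theta)$ exceeds $\Lambda(1-1/L)$ on an interval of length $cL^{-3}$.

Add a unit error to one of the 18 coordinates of a block in the layer preceding a period. It spreads within that layer through a multiplier with uniformly bounded inverse; for a right sweep the multiplier is $(I-e^{-i\theta}B)^{-1}$. Sum Parseval's identity over the 18 coordinates. For at least one of them, the response after $L$ periods has norm at least
$$cL^{-3/2}\Lambda^L.\tag{16}$$

Now perturb the coefficients of every step by $O(\epsilon)$, where $\epsilon=L^{-7}$. Since $B$ has spectral radius less than one, each sweep changes by $O(\epsilon)$ in operator norm. Expanding the product and using (15), the response changes by at most
$$CL^2\Lambda^L\left[(1+C\epsilon L^2)^L-1+\epsilon\right]\le CL^{-2}\Lambda^L .$$
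Thus (16) persists for large $L$.

The perturbed sweeps are also uniformly bounded on $\ell^2$ with weights $e^{\pm\alpha l}$, for a small $\alpha>0$. A unit source therefore has influence at most
$$C^{t+1}e^{-\alpha k}\tag{17}$$
at a distance of $k$ blocks after $t$ layers.

**Step 2: a box is unlikely to be quiet.** Put $L=\lceil C_1\log(1/\sigma)\rceil$. The assumption on $\sigma$ gives $h=o(L^{-9})$.

Take a box in the upper half of the grid, away from its sides, of width $2KL$ blocks. It consists of a base layer, a source layer, and $L$ further periods. Call the box *quiet* if the output on it is within $\epsilon$ of an isometric image of the grid.

Condition on all steps before the central step of the source layer. If a quiet outcome is possible, the base layer determines its isometry up to an error $O(\epsilon)$ on the box. Use such an isometry as the frame. The rounding errors are isotropic, so the coordinate selected in (16) has a $N(0,\sigma^2)$ error in this frame. Condition on all the other rounding errors.

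Suppose that two values of this error, differing by $\Delta$, both make the box quiet. By the mean value theorem, the difference $w$ of the two outputs obeys the linearized recursion inside the box. Its coefficients are perturbed by $O(\epsilon)$, and it has a source $\Delta$ at the central step.

Extend $w$ by zero to the left and right of the box, and use unperturbed coefficients there. This creates additional sources of size $O(1)$ along the two sides. Choose the constant $K$ large. By (17), these sources contribute at most one at each point of the middle half of the box. Also by (17), the response to $\Delta$ has norm at most $|\Delta|$ outside the middle half of the top layer.

Since $w=O(1)$ in the box, (16) implies
$$cL^{-3/2}\Lambda^L|\Delta|\le C\sqrt L+|\Delta| .$$
The values that make the box quiet thus lie in an interval of length $CL^2\Lambda^{-L}$. For large $C_1$, their probability is at most $\sigma/2$.

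**Step 3: conclusion.** Choose $cn/L^2$ disjoint boxes, all at the same phase of the period. By Markov's inequality, with probability at least $1-\sigma$, at least half of them are not quiet.

Suppose that every neighborhood centered in a box has $G(X_i,Y_i)\le\delta^2$. Then each $Y_i$ is within $C(\delta+h)$ of an isometric copy of the $5\times5$ grid. Chaining $O(L)$ overlapping neighborhoods shows that the whole box is within $CL^2(\delta+h)$ of one isometric copy. For $\delta=cL^{-9}$, the box is quiet.

Each box that is not quiet therefore contains a neighborhood whose normalized statistic is at least $cL^{-18}$. Averaging gives $R_N\ge cL^{-20}$. ∎

### A.6 Proof of Theorem 4

Let a step be centered at $x_j$ and store the map $f(x)=\bar y+A'(x-\bar x)$. We prove by induction that the range of $A$ makes an angle at most $C_0r$ with the tangent space at $x_j$.

First note a consequence of this property. Since $\phi$ is an isometry, its second derivatives are normal to the manifold. On a ball of radius $O(r)$ about $z_j$, the map $f\circ\phi$ therefore has second derivatives $O(r)$, and its derivative is within $O(r^2)$ of an orthogonal matrix. Hence there is an isometry $g_f$ of $\mathbb R^d$ with
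$$|f\circ\phi-g_f|\le Cr^3\tag{18}$$
on this ball.

For the first step, the angle bound follows from $x-x_j=D\phi(z_j)(z-z_j)+O(r^2)$ and the lower bound on the covariance.

For a later step, let $\tilde f$ be the map of its parent. The two centers are within $2r$ of each other, so (18) holds for $\tilde f$ on $Z_j$. Let $O$ be the linear part of $g_{\tilde f}$. The cross-covariance of $X_j$ and $\tilde f(X_j)$ equals
$$D\phi(z_j)\operatorname{Cov}(Z_j)\,O'+E,\qquad\|E\|\le C_1r^3+C(C_0)r^4,$$
where $C_1$ does not depend on $C_0$. The smallest singular value of the main term is at least $\alpha r^2$. The angle bound follows for a sufficiently large $C_0$ and small $r$.

The Procrustes fit is optimal, in particular, among matrices with the same range as $A$. Thus no isometric image of $f(X_j)$ is closer to $\tilde f(X_j)$ than $f(X_j)$ itself. By (18), the root mean square of $g_f-g_{\tilde f}$ on $Z_j$ is $O(r^3)$. The covariance bound shows that their linear parts differ by $O(r^2)$. Consequently $|g_f-g_{\tilde f}|\le Cr^2$ on all of $\mathcal D$.

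Summing along the chain of at most $D$ parents, and applying (18) once more, proves the theorem with $g=g_{f_0}$. ∎
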